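# The Price of Labels in Tabletop Rearrangement: Tight Grasp and Buffer Bounds for Discs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that rearranges objects on a table must set some of them aside when start and goal poses overlap. For $n$ congruent discs, the worst-case number of extra grasps is of order $\sqrt n$ if the discs are interchangeable and of order $n$ if they are all distinct. This paper determines what happens in between, assuming overhand grasps and external buffers. With $k$ types of discs, the worst-case number of extra grasps is $\Theta(\sqrt{nk})$. More precisely, for any prescribed type sizes $n_1\ge\dots\ge n_k$ with sum $n\ge6$, it is within absolute constant factors of $\min_{1\le j\le k}\big(\sqrt{nj}+\sum_{t>j}n_t\big)$. The same formula gives the worst-case number of buffers that must be occupied simultaneously. The upper bound comes from a theorem for arbitrary connected footprints: $k$ types and $m$ overlapping start–goal pairs require only $O(\sqrt{km})$ extra grasps. Its proof is nonconstructive. It uses a Borsuk–Ulam theorem to spread the buffer demand of every type evenly over time. For discs, one polynomial-time algorithm attains the buffer bound, and another attains the grasp bound up to a logarithmic factor.

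## I. Introduction

The items in a packaging or kitting task usually come in several types. An assortment tray may hold a few hundred chocolates of a dozen kinds, and any chocolate of the right kind may fill a given position. When a goal position is still covered by another item, the robot may have to put the item it holds in a buffer and return for it later. Each such detour costs a grasp and takes up storage space.

Han et al. [1] formalized this setting as Tabletop Object Rearrangement with Overhand grasps (TORO). For labeled objects, they showed that the minimum number of extra grasps is the size of a minimum feedback vertex set of a dependency graph. They mention the partially labeled variant but do not analyze it. In that variant an object has no fixed goal, so there is no fixed dependency graph.

This paper asks how many extra grasps the distinctions between objects can force. In other words, *if only the number of objects of each type is known, what is the worst-case cost of a rearrangement?* There are three results, all in the model with external buffers.

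1. For arbitrary connected footprints, an instance with $k$ types and $m$ overlapping start–goal pairs has a plan with $O(\sqrt{km})$ extra grasps (Theorem IV.2).

2. For $n\ge6$ discs with type sizes $n_1\ge\dots\ge n_k$, the worst-case numbers of extra grasps and of simultaneously occupied buffers are both $\Theta(\Phi)$ (Theorem V.1), where
$$
\Phi=\min_{1\le j\le k}\Big(\sqrt{nj}+\sum_{t>j}n_t\Big). \tag{1}
$$
The upper bound allows each type its own radius, and the lower bound uses congruent discs. Over all choices of $k$ type sizes, the worst case is $\Theta(\sqrt{nk})$.

3. For discs, a plan with $O(\Phi)$ simultaneous buffers can be computed in polynomial time. So can a plan with $O(\Phi\log n)$ extra grasps (Section VI).

In particular, $n+o(n)$ actions suffice for all disc instances with $k$ types if and only if $k=o(n)$. The bounds concern the worst case, and they are not approximation guarantees for individual instances.

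## II. Contribution Relative to Prior Work

*Reconfiguration by lifting* was studied by Bereg and Dumitrescu [2]. For unlabeled congruent discs, they proved that $n+O(n^{2/3})$ moves suffice and that $n+\Omega(\sqrt n)$ can be necessary. For discs of arbitrary radii, their upper and lower bounds are $9n/5$ and $\lfloor 5n/3\rfloor$. The present results give $n+O(\sqrt{nk})$ moves when there are $k$ distinct radii and equal discs are interchangeable.

*Running buffers*, meaning buffers in use at the same time, are the subject of the closest earlier work, by Gao et al. [3]. They established a tight $\Theta(\sqrt n)$ bound for unlabeled congruent discs, using planar separators. With a single type, this also gives $O(\sqrt n)$ extra grasps. For labeled discs they proved an $\Omega(\sqrt n)$ lower bound and conjectured that it is not tight. The case $k=n$ of Theorem V.1 confirms this with the bound $\Theta(n)$. Their recursion decides which side of a separator to process first by comparing two numbers. With several types these numbers become vectors, and few running buffers no longer imply few extra grasps. Their grid instance is the building block of Section V.

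*Partially labeled rearrangement* has been studied by Yu [4] on lattices, with a pick-and-swap primitive. There each goal coincides with a single start, so a goal is never blocked by several objects.

*Balanced partitioning* supplies the tools. The separators are those of Lipton and Tarjan [5] and Lee [6], applied recursively as in Frederickson's divisions [7]. The idea of cutting the leaf order of a decomposition tree like a necklace appears in VLSI layout [8], [9], and the encoding of cuts by points of a sphere follows Alon and West [10]. Steurer [11] balances boundary costs together with vertex weights. Guth [12] equalizes non-additive counts over the cells of a polynomial partition, and Blagojević et al. [13] extend his theorem to several counts at once. Here the cells become time slots, and the counts include the buffer demand of each type. The rounding in Section VI follows the linear-algebraic method of Beck and Fiala [14].

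## III. Problem Statement

### A. Partially Labeled TORO

There are $n$ objects of $k$ types, with $n_t\ge1$ objects of type $t$. The list $n_1\ge\dots\ge n_k$ is the *inventory*. A pose is identified with its *footprint*, a nonempty, open, connected subset of the plane. Two poses *overlap* if their footprints intersect.

The objects initially rest on a set $S$ of $n$ pairwise disjoint *starts*. There is also a set $G$ of $n$ pairwise disjoint *goals*. The starts and goals of type $t$ form sets $S_t$ and $G_t$ of size $n_t$. Every object of type $t$ fits every goal in $G_t$.

An *action* lifts one object and releases it, either at a collision-free pose on the table or in an external buffer. Each buffer holds one object, and any number of buffers is available.

**Problem 1 (Partially labeled TORO).** Find a *plan*, that is, a sequence of actions after which every goal holds an object of its type.

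The unlabeled problem is the case $k=1$, and the labeled problem is the case $k=n$.

### B. Optimization Criteria

The number of *extra grasps* of an instance, denoted $\mathrm{ex}$, is the minimum length of a plan minus $n$.

An object is *parked* if it has been moved at least once and does not currently rest on a goal of its type. The number of *running buffers*, denoted $\mathrm{rb}$, is the minimum over all plans of the largest number of simultaneously parked objects.

If no start coincides with a goal, every object must move, and every parked object must move again. For such instances,
$$
\mathrm{rb}\le\mathrm{ex}. \tag{2}
$$

**Remark 1.** An object set aside on the table counts as parked. The lower bounds below therefore hold however much free table space there is. All implied constants in this paper are absolute.

### C. The Overlap Graph

The *overlap graph* $H$ is the bipartite graph with sides $S$ and $G$ in which overlapping poses are adjacent. It has $m$ edges. Let $V$ be its set of non-isolated vertices, and let $V_t=V\cap(S_t\cup G_t)$.

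For discs of any radii, $H$ is planar (see the Appendix). Since it is bipartite, $m\le4n$ in that case.

## IV. TORO with Arbitrary Footprints

### A. Lifting Orders and Deficits

For $U\subseteq S$, let $F(U)$ be the set of goals whose neighbors all lie in $U$. These are the goals that are free once the starts in $U$ have been vacated. The *deficit* of type $t$ is
$$
\delta_t(U)=|U\cap S_t|-|F(U)\cap G_t|=|U\cap S_t|+|G_t\setminus F(U)|-n_t. \tag{3}
$$
Write $x^+=\max(x,0)$. For an ordering $\pi$ of $S$ with prefixes $\emptyset=U_0\subset\dots\subset U_n=S$, define
$$
X(\pi)=\sum_t\max_i\delta_t(U_i)^+,\qquad Y(\pi)=\max_i\sum_t\delta_t(U_i)^+ .
$$

**Lemma IV.1.**

*(a) An ordering $\pi$ yields a plan with at most $n+X(\pi)$ actions that parks at most $X(\pi)$ objects in total.*

*(b) It also yields a plan with at most $Y(\pi)+1$ objects parked at any time.*

*(c) At any moment between two actions of any plan, let $U$ be the set of starts whose original objects have been moved. Then at least $\delta_t(U)^+$ objects of type $t$ are parked.*

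*Proof.* (a) Lift the objects in the order $\pi$. Put the $i$-th one on an empty goal of its type in $F(U_i)$ if there is one, and in a buffer otherwise. Empty the buffers at the end. All these placements are collision-free.

If an object of type $t$ is buffered at step $i$, the occupied goals of type $t$ are exactly those in $F(U_i)\cap G_t$. The buffers then hold exactly $\delta_t(U_i)$ objects of that type. Hence at most $X(\pi)$ objects are ever buffered.

(b) Proceed in the same way, but after step $i$ move as many buffered objects as possible to empty goals of their types in $F(U_i)$. This leaves $\sum_t\delta_t(U_i)^+$ objects in buffers. The next step adds at most one.

(c) A goal occupied by a moved object overlaps no unmoved object, so it belongs to $F(U)$. Thus at most $|F(U)\cap G_t|$ of the $|U\cap S_t|$ moved objects of type $t$ are not parked. ∎

The quantities $X$ and $Y$ differ in the order of the sum and the maximum. If the types reach their largest deficits at different times, $X(\pi)$ can be $k$ times $Y(\pi)$. To bound $X$, the proof below makes an upper bound on each type's deficit *constant in time*. It is then enough to estimate an average over time.

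### B. Laying Out the Overlap Graph on a Line

Assume $m\ge1$. For $P\subseteq V$, let the *weight* $w(P)$ be the sum of the degrees in $H$ of the vertices of $P$. Thus $|P|\le w(P)$ and $w(V)=2m$. The Appendix derives the next lemma from the separator theorems of [5] and [6].

**Lemma IV.2.** *There is an absolute constant $c\ge1$ with the following property. Every nonempty $P\subseteq V$ has a subset $Z(P)$ of at most $c\sqrt{w(P)}$ vertices such that each component of $H[P\setminus Z(P)]$ has weight at most $\frac23w(P)$. For discs, $Z(P)$ can be computed in polynomial time.*

Put $C=6c$, so that $c\sum_{j\ge0}(2/3)^{j/2}\le C$.

The *separator tree* of $P$ has root $P$. The children of a node $Q$ are the vertex sets of the components of $H[Q\setminus Z(Q)]$. Each $v\in P$ lies in $Z(Q)$ for exactly one node $Q=Q(v)$. If $v$ and $v'$ are adjacent, one of $Q(v),Q(v')$ is an ancestor of the other, or the two are equal.

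For real $r>0$, let $Z_r(P)$ be the union of the sets $Z(Q)$ over the nodes of this tree with $w(Q)>r$.

**Lemma IV.3.** *The set $Z_r(P)$ has at most $Cw(P)/\sqrt r$ vertices, and every component of $H[P\setminus Z_r(P)]$ has weight at most $r$.*

*Proof.* For $j\ge0$, consider the nodes with weight in $\big((3/2)^jr,\,(3/2)^{j+1}r\big]$. None is a proper ancestor of another, so they are disjoint. Their separators have total size at most
$$
\sum_Q c\,\frac{w(Q)}{\sqrt{w(Q)}}\le c\,\frac{w(P)}{\sqrt r}\,(2/3)^{j/2}.
$$
Summing over $j$ gives the size bound. The remaining vertices are partitioned by the maximal nodes of weight at most $r$, and no edge joins two such nodes. ∎

**Lemma IV.4.** *There are a number $L$ and open intervals $J_v\subseteq[0,L]$, for $v\in V$, such that:*

*(i) every $J_v$ has length at least 1, and so does $J_v\cap J_{v'}$ whenever $v$ and $v'$ are adjacent;*

*(ii) for every set of at most $D$ points, where $D\ge1$, at most $3C\sqrt{Dm}$ vertices $v$ have one of these points in $J_v$.*

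*Proof.* List the leaves of the separator tree of $V$ in depth-first order and assign them consecutive unit intervals. Give each node the open interval spanned by the leaves of its subtree. Let $J_v$ be the interval of $Q(v)$. Adjacent vertices receive nested intervals, which proves (i).

For (ii), take $r=2m/D$. By Lemma IV.3, the nodes of weight greater than $r$ account for at most $C\sqrt{2Dm}$ vertices. The nodes whose intervals contain a given point form a chain, along which weights decrease geometrically. Those of weight at most $r$ account for at most $C\sqrt r$ vertices. The total is at most
$$
C\sqrt{2Dm}+DC\sqrt r=2C\sqrt{2Dm}\le3C\sqrt{Dm}.\qquad∎
$$

### C. Equalizing the Demand for Buffers

The following result is proved in [13, Secs. 2.7–2.8]. The case $d=1$ is due to Guth [12].

**Theorem IV.1 ([13]).** *Let $d,h\ge1$, and let $\mathcal M$ be the product of spheres $\prod_{i=1}^h\mathbb S^{d2^{i-1}}$. For each $a\in\{0,1\}^h$, let $f_a:\mathcal M\to\mathbb R^d$ be continuous. Suppose that $f_a(z')=f_{a'}(z)$ whenever $z'$ is obtained from $z$ by negating its $i$-th factor and $a'$ is obtained from $a$ by flipping its $i$-th bit. Then there is a point $z\in\mathcal M$ at which all the vectors $f_a(z)$ are equal.*

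In the language of [13], subtracting the mean of the $f_a$ gives an equivariant map to $U_h^{\oplus d}$, and every such map has a zero.

**Theorem IV.2.** *Every instance of Problem 1 with $k$ types and $m$ overlapping start–goal pairs has an ordering $\pi$ with $X(\pi)=O(\sqrt{km})$. Consequently, a single plan uses $O(\sqrt{km})$ extra grasps and $O(\sqrt{km})$ buffers.*

*Proof.* If $m=0$, every ordering has $X(\pi)=0$. Otherwise take the intervals of Lemma IV.4 and choose $h\ge1$ with $T=2^h\ge n$. Put
$$
d=3k,\qquad D_i=d\,2^{i-1},\qquad \eta=\frac1{2T}.
$$
The words in $\{0,1\}^h$ are called *slots*. They are identified with $0,\dots,T-1$, the first bit being the most significant.

*Assigning slots to points.* Let $z=(z_1,\dots,z_h)\in\mathcal M$, where $z_i=(z_{i,0},\dots,z_{i,D_i})$ is a unit vector. For each $i$, cut $[0,L]$ into consecutive pieces of lengths $Lz_{i,0}^2,\dots,Lz_{i,D_i}^2$. This uses at most $D_i$ *cuts of level $i$*. A point inside the $j$-th piece receives $i$-th bit 0 if $z_{i,j}>0$, and 1 if $z_{i,j}<0$. All but finitely many points thereby receive a slot.

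For a binary word $u$ of length at most $h$, let $\ell_v(u)$ be the measure of the set of points of $J_v$ whose slot begins with $u$. This is continuous in $z$, because the cuts move continuously and a piece changes its bit only when its length vanishes.

For $v\in V$ and a slot $a$, define
$$
p_v(a)=\frac{(\ell_v(a)-\eta)^+}{\sum_b(\ell_v(b)-\eta)^+},\qquad
\sigma_v(a)=\max_u\ \min\Big\{1,\frac{\ell_v(u0)}{\eta},\frac{\ell_v(u1)}{\eta}\Big\}.
$$
Here $b$ ranges over all slots, and $u$ ranges over the proper prefixes of $a$, including the empty word. The denominator of $p_v$ is positive, since some slot covers measure at least $1/T$ of $J_v$. Both functions are therefore continuous in $z$. The function $p_v$ distributes $v$ over time, and $\sigma_v$ will detect when this distribution straddles a slot.

*Equalizing.* Negating $z_i$ flips the $i$-th bit of every point. Let $a'$ be $a$ with its $i$-th bit flipped, and let $u,u'$ be proper prefixes of $a,a'$ of the same length. The flip maps the unordered pair $\{u0,u1\}$ to $\{u'0,u'1\}$. Hence negating $z_i$ changes $p_v(a)$ into $p_v(a')$ and $\sigma_v(a)$ into $\sigma_v(a')$.

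Theorem IV.1 therefore applies to the $3k$ quantities
$$
\sum_{s\in S_t\cap V}p_s(a),\qquad \sum_{g\in G_t\cap V}p_g(a),\qquad \sum_{v\in V_t}\sigma_v(a)\qquad(1\le t\le k).
$$
Fix a point $z$ at which none of them depends on $a$. Each $p_v$ sums to 1 over the slots, so the first two quantities are at most $n_t/T$. Denote the third by $\rho_t$.

*The ordering.* Let $\mathrm{first}(v)$ and $\mathrm{last}(v)$ be the smallest and largest slots on which $p_v$ is positive. If a start $s$ overlaps a goal $g$, some slot covers measure at least $1/T>\eta$ of $J_s\cap J_g$. Thus
$$
\mathrm{first}(s)\le\mathrm{last}(g). \tag{4}
$$
Moreover,
$$
\sigma_v(a)=1\quad\text{if }\ \mathrm{first}(v)\le a\le\mathrm{last}(v)\ \text{ and }\ \mathrm{first}(v)<\mathrm{last}(v). \tag{5}
$$
Indeed, the longest common prefix $u$ of $\mathrm{first}(v)$ and $\mathrm{last}(v)$ is then a proper prefix of $a$, and both $\ell_v(u0)$ and $\ell_v(u1)$ exceed $\eta$.

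Let $\pi$ list the starts in $V$ in nondecreasing order of $\mathrm{first}$, followed by the isolated starts.

*Bounding each deficit.* The empty prefix has no positive deficit. Neither does a prefix ending with an isolated start, because all goals are then free. Consider a prefix $U$ that ends with a start in $V$ whose first slot is $a$.

Every $s\in U$ has $\mathrm{first}(s)\le a$. By (5), either $\sum_{b\le a}p_s(b)=1$ or $\sigma_s(a)=1$.

Every goal $g\notin F(U)$ has a neighbor $s\notin U$. This neighbor has $\mathrm{first}(s)\ge a$, so $\mathrm{last}(g)\ge a$ by (4). By (5), either $\sum_{b\ge a}p_g(b)=1$ or $\sigma_g(a)=1$.

Substituting into (3) gives
$$
\delta_t(U)\le(a+1)\frac{n_t}{T}+(T-a)\frac{n_t}{T}+\rho_t-n_t=\rho_t+\frac{n_t}{T}.
$$
This bound does not depend on $U$. Hence $X(\pi)\le1+\sum_t\rho_t$.

*Averaging over time.* By the choice of $z$,
$$
\sum_t\rho_t=\sum_{v\in V}\frac1T\sum_a\sigma_v(a).
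$$
If $J_v$ contains no cut, then $\sigma_v$ vanishes. Otherwise, let $i$ be the smallest level of a cut in $J_v$. All points of $J_v$ share their first $i-1$ bits, which form a word $u^*$. The numbers $\ell_v(u0)$ and $\ell_v(u1)$ can both be positive only if $u$ begins with $u^*$. Thus $\sigma_v(a)=0$ unless $a$ begins with $u^*$, and the average of $\sigma_v$ is at most $2^{-(i-1)}$.

By Lemma IV.4, at most $3C\sqrt{D_im}$ vertices have a cut of level $i$ in their interval. Therefore
$$
\sum_t\rho_t\le\sum_{i=1}^h2^{-(i-1)}\cdot3C\sqrt{3k\,2^{i-1}m}\le18\,C\sqrt{km}.
$$
Lemma IV.1(a) now supplies the plan. ∎

**Remark 2.** The order $\sqrt{km}$ for extra grasps is attained by congruent rectangles. Take $k$ distant copies of the example from [3] in which $q\ge2$ horizontal starts each cross $q$ vertical goals, and give each copy its own type. Then $\sqrt{km}=kq$. When exactly $q-1$ objects of one copy have been moved, all of them are parked. Hence $\mathrm{ex}\ge k(q-1)$.

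## V. TORO with Discs

**Theorem V.1.** *Fix an inventory $n_1\ge\dots\ge n_k$ with $n\ge6$, and define $\Phi$ by (1).*

*(a) Every instance of discs with this inventory has $\mathrm{ex}\le O(\Phi)$ and $\mathrm{rb}\le O(\Phi)$.*

*(b) Some instance of congruent discs with this inventory has $\mathrm{ex}\ge\mathrm{rb}\ge\Omega(\Phi)$.*

### A. The Upper Bound

*Proof of Theorem V.1(a).* Let $j$ attain the minimum in (1). Move all objects of types $t>j$ to buffers. The other objects form an instance with $j$ types and at most $4n$ overlaps. Theorem IV.2 solves it with $O(\sqrt{nj})$ extra grasps and buffers. Finally, move the objects of types $t>j$ to their goals, which are now unobstructed. ∎

### B. Patches

The lower bound uses patches that are costly to leave half finished. The patches are then linked through their types, so that it is also costly to finish some before starting the others.

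All discs have diameter $6/5$ and centers in $\mathbb Z^2$. Centers with even coordinate sum are used for starts, and those with odd sum for goals. Two distinct discs overlap exactly when their centers are at distance 1.

The *cell* $(x,y)$ consists of the discs centered at $(2x-1,y)$ and $(2x,y)$. It has one start and one goal, and these overlap. For an integer $q\ge1$, a *patch* is a rectangular array of cells with $3q$ columns and $2q$ rows. The $3q$ cells of its lowest row are its *bottom cells*.

Draw an arrow from one cell to another if the goal of the first overlaps the start of the second. Vertically adjacent cells have arrows in both directions. Horizontal arrows point right in odd rows and left in even rows.

Given $U\subseteq S$, call a cell *lifted* if its start lies in $U$. Call it *blocked* if it is lifted and its goal is not in $F(U)$. A lifted cell with an arrow to an unlifted cell is blocked.

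**Lemma V.1.** *Suppose a patch has $\beta$ blocked cells. Then either at most $3\beta/2$ of its bottom cells are lifted, or at most $3\beta/2$ of them are unlifted.*

*Proof.* A column with both lifted and unlifted cells contains a blocked cell, so there are at most $\beta$ such columns. If no column is entirely lifted, it follows that at most $\beta$ bottom cells are lifted. If no column is entirely unlifted, at most $\beta$ bottom cells are unlifted.

Otherwise, take one column of each kind. In $q$ of the rows, the arrows lead from the lifted column to the unlifted one, and each of these rows contains a blocked cell. Thus $\beta\ge q$, while the smaller of the two counts is at most $3q/2$. ∎

### C. Linking Patches Through Types

A *group* is a set of types, and its *size* is the number of objects of those types. Call an integer $j\ge1$ *admissible* if there are $j$ pairwise disjoint groups, each of size at least $\sqrt{n/j}$. The value 1 is admissible, and every admissible value is at most $k$.

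The construction uses the existence of cubic expanders [15]: there is a $\gamma>0$ such that, for every even $N\ge4$, some 3-regular graph on $N$ vertices has at least $\gamma N$ edges leaving every set of $N/2$ vertices. Random graphs give this for large $N$. For the finitely many remaining values, any connected cubic graph will do after decreasing $\gamma$.

**Lemma V.2.** *If $n\ge6$ and $j$ is admissible, some instance of congruent discs with the given inventory has $\mathrm{ex}\ge\mathrm{rb}\ge\Omega(\sqrt{nj})$.*

*Proof.* The instance will consist of exactly $n$ cells, arranged as mutually distant patches and single cells. No start coincides with a goal, so (2) applies.

Fix any plan, and let $U$ be as in Lemma IV.1(c). It grows from $\emptyset$ to $S$, gaining at most one element per action. At least $\Delta=\sum_t\delta_t(U)^+$ objects are parked. Let $\beta$ be the total number of blocked cells. Every goal in $F(U)$ belongs to a lifted cell, so
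$$
\Delta\ge\sum_t\delta_t(U)=|U|-|F(U)|=\beta. \tag{6}
$$

*Case $j<24$.* Use one patch with $q=\lfloor\sqrt{n/6}\rfloor$, together with $n-6q^2$ single cells. Assign the objects to the starts arbitrarily, and give each goal the type of the start in its cell. At some moment exactly $q$ bottom cells are lifted. Lemma V.1 and (6) then give $\Delta\ge2q/3\ge\sqrt{nj}/36$.

*Case $j\ge24$.* Put $N=2\lfloor j/12\rfloor$ and $q=\lfloor\sqrt{n/j}\rfloor$. Then
$$
N\ge4,\qquad 3N\le j,\qquad 6Nq^2\le n,\qquad Nq\ge\sqrt{nj}/24.
$$
Use $N$ patches, identified with the vertices of a cubic expander, together with $n-6Nq^2$ single cells. Divide the bottom row of each patch $A$ into three blocks of $q$ cells, one block $B(A,A')$ for each neighbor $A'$ of $A$ in the expander.

To each of the $3N$ ordered pairs $(A,A')$ of neighbors, assign a different one of the $j$ groups, denoted $\Gamma(A,A')$. Choose $q$ objects of this group and put them on the starts of $B(A,A')$. Give their types, with multiplicity, to the goals of $B(A',A)$.

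Put the remaining objects on the remaining starts. In each of these cells, give the goal the same type as the start. The resulting instance has the prescribed inventory.

Let $\lambda(B)$ be the number of lifted cells in a block $B$. A cell whose start and goal have the same type contributes a nonnegative amount to every deficit. Apart from such cells, the types of $\Gamma(A,A')$ occur only on the starts of $B(A,A')$ and the goals of $B(A',A)$. Hence
$$
\sum_{t\in\Gamma(A,A')}\delta_t(U)\ge\lambda\big(B(A,A')\big)-\lambda\big(B(A',A)\big). \tag{7}
$$

Call a patch *advanced* if more than half of its bottom cells are lifted. Consider a moment at which exactly $N/2$ patches are advanced. A bottom cell is *exceptional* if it is unlifted in an advanced patch, or lifted in a patch that is not advanced. By Lemma V.1, there are at most $3\beta/2$ exceptional cells in total.

At least $\gamma N$ expander edges join an advanced patch $A$ to a patch $A'$ that is not advanced. For such an edge, the right side of (7) equals $q$ minus the number of exceptional cells in its two blocks. Different edges use disjoint groups and disjoint blocks. Summing (7) over these edges gives
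$$
\Delta\ge\gamma Nq-\tfrac32\beta.
$$
Together with (6), this yields $\Delta\ge\frac25\gamma Nq\ge\gamma\sqrt{nj}/60$. ∎

*Proof of Theorem V.1(b).* Let $j$ be the largest admissible value, and put $\theta=\sqrt{n/(j+1)}$. At most $j$ disjoint groups can have size at least $\theta$. In particular, $n_t<\theta$ for all $t>j$.

Pack the types $t>j$ into groups one at a time, closing a group as soon as its size reaches $\theta$. At most $j$ groups are closed, each of size less than $2\theta$. Fewer than $\theta$ objects remain. Therefore
$$
\Phi\le\sqrt{nj}+(2j+1)\theta\le\sqrt{nj}+2\sqrt{n(j+1)}\le4\sqrt{nj}.
$$
Lemma V.2 completes the proof. ∎

**Corollary V.1.** *For $n\ge6$ and $1\le k\le n$, the maxima of $\mathrm{ex}$ and of $\mathrm{rb}$ over all instances with $n$ discs of $k$ types are both $\Theta(\sqrt{nk})$. The same holds for congruent discs.*

*Proof.* Taking $j=k$ in (1) gives $\Phi\le\sqrt{nk}$. Conversely, if the type sizes differ by at most one, each is at least $n/(2k)$. The expression in (1) is then at least $\sqrt{nk/2}$ for $j\ge k/2$, and at least $n/4$ for $j<k/2$. Thus $\Phi\ge\sqrt{nk}/4$. ∎

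**Remark 3.** One might expect each type to cost the square root of its size, as it would on a table of its own. Theorem V.1 shows that types can interfere much more strongly. Take about $n^{1/3}$ types of about $n^{1/3}$ objects each, and let all other objects form a single type. Then $\sum_t\sqrt{n_t}=O(\sqrt n)$, whereas $\Phi=\Theta(n^{2/3})$.

## VI. Algorithmic Solutions

Theorem IV.1 does not provide an efficient way to find the point $z$. This section replaces it with linear algebra. The order of the buffer bound is preserved, but the grasp bound loses a logarithmic factor.

**Theorem VI.1.** *Given $H$, the types, and a routine for the separators of Lemma IV.2, each of the following can be computed in polynomial time with polynomially many calls to the routine:*

*(a) a plan with $O(\sqrt{km})$ running buffers;*

*(b) a plan with $O\big(\sqrt{km}\,\log(2+m/k)\big)$ extra grasps.*

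*For discs, both are deterministic polynomial-time algorithms.*

If $m<k$, it suffices to buffer the objects on all non-isolated starts, of which there are at most $m\le\sqrt{km}$. Assume from now on that $m\ge k$.

### A. Recursive Bisection

**Lemma VI.1.** *Let $P\subseteq V$, and suppose every component of $H[P]$ has weight at most $r$. Let $\mu_1,\dots,\mu_d$ be nonnegative rational functions on $P$, extended additively to subsets. Using the separator routine, one can compute in polynomial time a partition $P=P_0\cup P_1\cup E$ such that:*

- *no edge joins $P_0$ and $P_1$;*
- *$\mu_j(P_0)$ and $\mu_j(P_1)$ are at most $\mu_j(P)/2$ for every $j$;*
- *$|E|\le Cd\sqrt r$.*

*Proof.* Maintain a set $E$, initially empty, and a value $x_Q\in[0,1]$ for every component $Q$ of $H[P\setminus E]$, initially $1/2$. The invariant is that, for every $j$,
$$
\sum_Qx_Q\,\mu_j(Q)\le\frac{\mu_j(P)}2,\qquad\sum_Q(1-x_Q)\,\mu_j(Q)\le\frac{\mu_j(P)}2.
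$$

In each round, hold the integral values fixed. Replace the others by a vertex of the polytope defined by $0\le x_Q\le1$ and the $d$ equations that preserve the sums $\sum_Qx_Q\mu_j(Q)$. At most $d$ values remain fractional. For each fractional $Q$, add $Z(Q)$ to $E$, and let the components of $H[Q\setminus Z(Q)]$ inherit $x_Q$. Both steps preserve the invariant.

In round $i=0,1,\dots$, the fractional components have weight at most $(2/3)^i\min(r,2m)$. The process therefore stops after $O(\log 2m)$ rounds, and
$$
|E|\le dc\sqrt r\sum_{i\ge0}(2/3)^{i/2}\le Cd\sqrt r.
$$
Let $P_0$ and $P_1$ be the unions of the components with values 0 and 1. By Cramer's rule, each round adds only polynomially many bits to a common denominator of the $x_Q$, so the running time is polynomial. ∎

A *halving tree* is a binary tree of vertex sets with root $V$. An internal node $P$ is partitioned into its children $P_0,P_1$ and a set of vertices *retained* at $P$. No edge joins $P_0$ and $P_1$. For every type, each child has at most half of the starts and at most half of the goals of that type in $P$. A leaf retains all its vertices.

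The ordering of a halving tree lists the retained starts in preorder, with $P_0$ visited before $P_1$, and then the isolated starts.

**Lemma VI.2.** *For every prefix $U$ of this ordering there is a root-to-leaf path such that, for every $t$, the deficit $\delta_t(U)$ is at most the number of vertices of $V_t$ retained on the path.*

*Proof.* As before, only prefixes ending with a start in $V$ can have a positive deficit. Let that start be retained at $P$. Take the path from the root to $P$ and extend it to a leaf through 0-children. Call a subtree hanging off this path *early* if its root is a 0-child, and *late* otherwise.

Every start in $U$ is retained on the path or in an early subtree. A goal in an early subtree has all its neighbors in that subtree or retained at proper ancestors of $P$, so it lies in $F(U)$. Thus every goal outside $F(U)$ is retained on the path or in a late subtree.

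At most one hanging subtree is rooted at each depth $i\ge1$. It has at most $2^{-i}n_t$ starts and at most $2^{-i}n_t$ goals of type $t$. In the last expression of (3), an early subtree contributes only starts and a late subtree only goals. Together they contribute at most $n_t$, which is cancelled by the term $-n_t$. ∎

### B. Few Running Buffers

*Proof of Theorem VI.1(a).* Build a halving tree as follows. A node $P$ with $w(P)\le k$ is a leaf. At any other node, put $r=w(P)/k$ and retain $Z_r(P)$. Apply Lemma VI.1 to the remaining vertices, using $w$ and the $2k$ indicator functions of the sets $S_t$ and $G_t$. Retain the resulting set $E$ as well.

Every node $P$ retains at most $4C\sqrt{k\,w(P)}$ vertices, and a node at depth $i$ has weight at most $2m/2^i$. Hence the tree has $O(m)$ nodes, and every root-to-leaf path retains $O(\sqrt{km})$ vertices. Lemma VI.2 gives $Y(\pi)=O(\sqrt{km})$, and Lemma IV.1(b) gives the plan. ∎

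### C. Few Extra Grasps

To control $X(\pi)$, the separators are fixed in advance, and their future cost to each type is also halved at every node.

Put $r_i=4^{-i}m/k$, and let $h$ be the least integer with $r_h<1$. The *level* of $v\in V$ is the least $i\ge0$ with $v\in Z_{r_i}(V)$. It is at most $h$, because every node of the separator tree has weight at least 1. Define $\omega(v)=2^{-\mathrm{level}(v)}$.

Algorithm 1 is called on $(V,0)$. The isolated starts are appended to its output.

> **Algorithm 1:** TypedOrder$(P,i)$
>
> 1. Let $K$ be the set of vertices of level $i$ in $P$.
> 2. If $i=h$, output the starts in $K$ and return.
> 3. Apply Lemma VI.1 to $P\setminus K$, with $r=r_i$ and the $3k$ functions $\mathbf 1_{S_t}$, $\mathbf 1_{G_t}$ and $\omega\mathbf 1_{V_t}$. Let $(P_0,P_1,E)$ be the result.
> 4. Output the starts in $K\cup E$.
> 5. Call TypedOrder$(P_0,i+1)$, then TypedOrder$(P_1,i+1)$.

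*Proof of Theorem VI.1(b).* In a call at depth $i$, all vertices of $P$ have level at least $i$. Thus $P\setminus K$ avoids $Z_{r_i}(V)$, and its components have weight at most $r_i$, as Line 3 requires. At depth $h$ one has $K=P$. The calls therefore form a halving tree, with $O(\sqrt{m/k})$ nodes.

Fix a type $t$ and a root-to-leaf path. Let $P^i$ and $K^i$ be the sets at depth $i$ on this path, and put $\varphi_i=2^i\omega(P^i\cap V_t)$. For $i<h$, Line 3 ensures that
$$
\varphi_{i+1}\le2^i\,\omega\big((P^i\setminus K^i)\cap V_t\big)=\varphi_i-|K^i\cap V_t|.
$$
Also $\varphi_h=|K^h\cap V_t|$. Hence $\sum_i|K^i\cap V_t|\le\omega(V_t)$ on every path. By Lemma VI.2,
$$
X(\pi)\le\omega(V)+\sum_{\text{calls}}|E|.
$$
Lemmas IV.3 and VI.1 bound the two terms:
$$
\omega(V)\le\sum_{i=0}^h2^{-i}\,\frac{2Cm}{\sqrt{r_i}}=2(h+1)\,C\sqrt{km},
$$
$$
\sum_{\text{calls}}|E|\le\sum_{i=0}^{h-1}2^i\cdot3kC\sqrt{r_i}=3h\,C\sqrt{km}.
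$$
Since $h=\lfloor\log_4(m/k)\rfloor+1$, Lemma IV.1(a) gives the claimed plan. ∎

**Remark 4.** For discs, first buffer the types $t>j$ as in Section V-A, and then run either algorithm on the rest. This gives, in polynomial time, a plan with $O(\Phi)$ running buffers or a plan with $O(\Phi\log n)$ extra grasps.

## VII. Conclusion

For discs rearranged with overhand grasps and external buffers, formula (1) gives the worst-case numbers of extra grasps and running buffers up to constant factors, for every inventory of at least six objects. With $k$ types of equal size, both are of order $\sqrt{nk}$. For arbitrary connected footprints, $O(\sqrt{km})$ extra grasps suffice.

The optimal grasp bound is proved here only as an existence statement. Whether a plan attaining it can be found in polynomial time remains open.

## Appendix: Separators in Overlap Graphs

A *balanced separator* of a graph with $N$ vertices is a vertex set whose removal leaves components of at most $2N/3$ vertices. Two published results are used.

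- A planar graph with $N$ vertices has a balanced separator of size $O(\sqrt N)$, computable in linear time [5].
- A *string graph*, that is, an intersection graph of curves in the plane, with at least two vertices and $e$ edges has a balanced separator of size $O(\sqrt e)$ [6, Thm. 1.1]. Finite string graphs are exactly the intersection graphs of finite families of connected vertex sets in a planar graph [6, Lemma 1.4].

*The graph $H$ is a string graph.* Choose a point in the intersection of each overlapping pair. Each footprint is open and connected, so it contains a curve through all its chosen points. Two of these curves meet exactly when their footprints do.

*For discs, $H$ is planar.* This is well known, and the proof is short. A disc contained in another has degree one in $H$, so all such discs can be removed without affecting planarity.

Form the power diagram of the remaining discs. It assigns a point $x$ to a disc minimizing $|x-o|^2-R^2$, where $o$ and $R$ are the center and radius. If two of these discs overlap, their circles cross. Points of the open common chord lie in both discs and in no third disc, since no point is covered by two starts or by two goals. The two power cells therefore share a segment. Thus the remaining graph is a subgraph of the dual of a planar subdivision into convex cells.

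*Both classes are closed under taking induced subgraphs and attaching pendant vertices.* Only the second operation for string graphs needs an argument. In a representation by connected sets of a planar graph, attach a new leaf to a vertex of the set representing $v$. Add the leaf to that set, and let the leaf alone represent the new pendant neighbor of $v$.

*Proof of Lemma IV.2.* If $w(P)=1$, take $Z(P)=P$. Otherwise, attach $w(\{v\})-1$ pendant vertices to each vertex $v$ of $H[P]$. The resulting graph has $w(P)$ vertices and at most $\frac32w(P)$ edges. It is a string graph, and for discs it is planar. It therefore has a balanced separator $Z'$ of size $O(\sqrt{w(P)})$, which for discs is computable in polynomial time.

Obtain $Z(P)$ from $Z'$ by replacing each added pendant vertex with its neighbor. A component $Q$ of $H[P\setminus Z(P)]$, together with its added pendant vertices, is a connected set of $w(Q)$ vertices that avoids $Z'$. Hence $w(Q)\le\frac23w(P)$. ∎
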